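\documentclass[10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\Ps}{P_{\rm ss}}

\title{Mean--Covariance Turnpikes in Wasserstein-Penalized Linear-Quadratic
Control: A Short Proof by the Dual Riccati Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the mean--covariance turnpike theorem of Wu and Ji for
Wasserstein-penalized minimax control of discrete-time linear systems. As in
their work, the empirical mean and covariance do not depend on the stage, the
net weight of control against disturbance is positive semidefinite and
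stabilizes the system, and the penalty and terminal cost satisfy two Riccati
inequalities. Their observability hypothesis is relaxed to detectability. The
proof rests on one change of variables, built from the dual algebraic Riccati
equation, that makes the finite-horizon closed-loop matrix exactly constant.
The mean errors are then given by explicit formulas, and the covariance error
by one geometrically bounded sum. No convergence theorem for the Riccati
recursion, local contraction argument or Lyapunov perturbation argument is
needed. Every rate above the spectral radius of the stationary closed loop is
obtained for the means, and its square for the covariance.
\end{abstract}

\section{Introduction}

\subsection{Background}

In Wasserstein-penalized control, an adversary chooses the law of the
disturbance and pays for its distance from an empirical law. For linear
dynamics and quadratic costs, the resulting game is solved by a Riccati
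recursion \cite{Yang,KimYang}. Wu and Ji \cite{WuJi} proved that its solution
has the turnpike property: the means and the state covariance are exponentially
close to static values away from the two ends of the horizon, with constants
that do not depend on its length.

The difficulty is that the closed-loop matrix varies with time, so that long
products of different matrices must be bounded. The proof in \cite{WuJi}
treats this by perturbation. It invokes convergence of the Riccati recursion,
obtains a rate by linearizing the Riccati map in an adapted norm, and
establishes a common Lyapunov inequality near the limit. It then separates
contracting from exceptional factors in each product and estimates convolution
sums. We show that the products can instead be computed exactly.

\subsection{Related work}

Splitting a Hamiltonian system into forward and backward stable parts by two
Riccati solutions goes back to Wilde and Kokotovi\'c \cite{WK}. Such
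dichotomies underlie the turnpike theorems of \cite{TZ,TZZ}. They usually leave
a boundary coupling to be controlled uniformly in the horizon, by an energy
estimate as in \cite{YZZ} or by a transversality condition as in \cite{HS}. For
stochastic problems with a prescribed noise law, see \cite{SWY,Schiessl}.

The work closest to our method is that of Del Moral and Horton \cite{DH}. They
prove a duality formula between the Riccati map and its dual, and a
Floquet-type representation of the closed-loop products. Their representation
assumes controllability and observability, and contains a Gramian-dependent
factor whose uniform invertibility requires a separate proof. We use a variant
with the factor $I+YP_t$, where $Y$ and $P_t$ are both positive semidefinite.
Invertibility is then automatic, and controllability, which is not assumed in
\cite{WuJi}, is not needed.

The identities in Lemma~\ref{lem:id} belong to this classical circle of ideas,
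and we claim no novelty for them as matrix algebra. The Bellman calculation
follows \cite{KimYang,WuJi}. The static references, the residual $r_t$ and the
covariance error recursion are taken from \cite{WuJi}. All of these are derived
again below.

\subsection{Contributions}

Under Assumptions~\ref{as:data}--\ref{as:pen}, which are implied by those of
\cite{WuJi}, we obtain the following.

\begin{itemize}
\item {\it Exact products in place of perturbation estimates.}
Two one-line identities give closed formulas for the closed-loop products and
the Riccati error. They replace the Riccati convergence theorem, the local
contraction argument and the Lyapunov product estimate of
\cite[Prop.~1, Lemmas~3 and~4]{WuJi}. The only Riccati theory we import is the
solvability of the \emph{algebraic} equation, which is already needed to state
the result.

\item {\it The full mean and covariance estimates.}
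The same identities show that the static reference is unique and solve the mean
equations without a convolution. The covariance needs one geometric sum. This
proves \cite[Thms.~2 and~3]{WuJi}, with explicit rates.
\end{itemize}

The hybrid policy studied in \cite{WuJi} is a separate result and is not
considered here.

\subsection{Organization of the paper}

Section~\ref{sec:problem} states the problem and the result.
Section~\ref{sec:riccati} proves the two identities and describes the optimal
policies. Section~\ref{sec:static} gives the static reference and the moment
equations. Section~\ref{sec:turnpike} proves the turnpike estimates, and
Section~\ref{sec:conclusion} concludes. The Bellman calculation is in the
Appendix.

\section{Problem formulation and main result}
\label{sec:problem}

We use the Euclidean norm for vectors and the spectral norm for matrices. A
matrix is Schur if its spectral radius $\operatorname{spr}(\cdot)$ is less than
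one. For $S,U\succeq0$, the eigenvalues of $SU$ are nonnegative, so $I+SU$ is
invertible. Moreover,
$(I+SU)^{-1}S=S^{1/2}(I+S^{1/2}US^{1/2})^{-1}S^{1/2}$, whence
\begin{equation}
0\preceq (I+SU)^{-1}S=S(I+US)^{-1}\preceq S .
\label{eq:psd}
\end{equation}

\subsection{System model}

The state $x_t\in\R^n$ evolves by
\begin{equation*}
x_{t+1}=Ax_t+Bu_t+\Xi w_t,\qquad 0\le t<N,
\end{equation*}
with control $u_t\in\R^m$ and disturbance $w_t\in\R^k$. The data at stage $t$
form the empirical law $\nu_t=\frac1M\sum_{i=1}^M\delta_{\widehat w_t^{(i)}}$.

\begin{assumption}\label{as:data}
All the laws $\nu_t$ have the same mean $d$ and the same covariance $\Sigma$.
The law of $x_0$ has finite second moment, with mean $m_0$ and covariance
$X_0$.
\end{assumption}

\subsection{Wasserstein-penalized minimax formulation}

The controller chooses Borel feedbacks $u_t=\pi_t(x_t)$. The adversary chooses
the conditional law $\gamma_t(x_t,u_t)$ of $w_t$, also in a Borel way. As in
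\cite{WuJi}, only policies with finite second moments are admitted. Given
$Q,Q_f\succeq0$, $R\succ0$ and $\lambda>0$, the value function is
\begin{multline*}
V_t(x)=\inf_\pi\sup_\gamma\mathbb E\Big[x_N^\top Q_fx_N
+\sum_{j=t}^{N-1}\big(x_j^\top Qx_j+u_j^\top Ru_j\\
-\lambda W_2^2(\gamma_j(x_j,u_j),\nu_j)\big)\,\Big|\,x_t=x\Big],
\end{multline*}
where $W_2$ is the 2-Wasserstein distance. Put
\begin{equation*}
W:=BR^{-1}B^\top-\lambda^{-1}\Xi\Xi^\top .
\end{equation*}

\begin{assumption}\label{as:W}
$W\succeq0$, $(A,W^{1/2})$ is stabilizable, and $(A,Q^{1/2})$ is detectable.
\end{assumption}

In \cite{WuJi} the last pair is required to be observable. For $S\succeq0$,
define
\begin{equation*}
F(S):=(I+WS)^{-1}A,\qquad \Ric(S):=Q+A^\top SF(S).
\end{equation*}
By \eqref{eq:psd}, $\Ric(S)=Q+F(S)^\top SA\succeq0$. We use the following
textbook result \cite{Kucera,LR}.

\smallskip
\noindent{\bf Fact.} {\it Let $Q,W\succeq0$, let $(A,W^{1/2})$ be stabilizable
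and let $(A,Q^{1/2})$ be detectable. Then $P=Q+A^\top(I+PW)^{-1}PA$ has a
unique solution $P\succeq0$, and $(I+WP)^{-1}A$ is Schur.}
\smallskip

This is the usual discrete algebraic Riccati equation with input matrix
$W^{1/2}$ and input weight $I$, rewritten by the matrix inversion lemma. Denote
its solution by $\Ps$, and put $A_c:=F(\Ps)$.

\begin{assumption}\label{as:pen}
$Q_f\preceq\Ric(Q_f)$ and $\lambda I-\Xi^\top\Ps\Xi\succ0$.
\end{assumption}

\subsection{Main result in brief}

Let $x_t^*$ be the state under the optimal pair of policies
(Proposition~\ref{prop:bellman}), with mean $m_t^*$ and covariance $X_t^*$. Let
$\bar u_t^*$ and $\bar w_t^*$ be the means of the control and the disturbance,
and let $p_t^*:=\frac12\mathbb E\nabla V_t(x_t^*)$ be the mean adjoint.

The static mean reference is defined by
\begin{gather}
m^e=Am^e-Wp^e+\Xi d,\qquad p^e=Qm^e+A^\top p^e,\label{eq:static}\\
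u^e=-R^{-1}B^\top p^e,\qquad \bar w^e=d+\lambda^{-1}\Xi^\top p^e .
\label{eq:static-uw}
\end{gather}
The reference covariance is the unique solution of
\begin{equation}
X^e=A_cX^eA_c^\top+D(\Ps),\label{eq:Xe}
\end{equation}
where
\begin{equation*}
D(S):=\lambda^2\Xi(\lambda I-\Xi^\top S\Xi)^{-1}\Sigma
(\lambda I-\Xi^\top S\Xi)^{-1}\Xi^\top .
\end{equation*}
Write $r^e:=Q_fm^e-p^e$. Under Assumptions~\ref{as:data}--\ref{as:pen}, for
every $\rho\in(\operatorname{spr}(A_c),1)$ there is $C>0$ such that, for all
$0\le t<N$,
\begin{align}
&\|m_t^*-m^e\|+\|p_t^*-p^e\|+\|\bar u_t^*-u^e\|\notag\\
&\qquad+\|\bar w_t^*-\bar w^e\|+\|X_t^*-X^e\|\notag\\
&\quad\le C\rho^t\big(\|m_0-m^e\|+\|X_0-X^e\|\big)\notag\\
&\qquad+C\rho^{N-t-1}\big(1+\|r^e\|\big).
\label{eq:main}
\end{align}
This contains the main result of \cite{WuJi}. It follows by adding the sharper
estimates of Theorems~\ref{thm:mean} and~\ref{thm:cov}.

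From now on, Assumptions~\ref{as:data}--\ref{as:pen} are in force and $\rho$ is
fixed as above. The letter $C$ denotes constants that may depend on $\rho$ and
the model, but not on $N$, the time indices or the law of $x_0$.

\section{Value function and Riccati equation}
\label{sec:riccati}

\subsection{The dual equation and two identities}

The hypotheses of the Fact are unchanged when $(A,W,Q)$ is replaced by
$(A^\top,Q,W)$. Hence there is $Y\succeq0$ with $Y=W+A(I+YQ)^{-1}YA^\top$. In
terms of $L:=A(I+YQ)^{-1}$,
\begin{equation}
L(I+YQ)=A,\qquad LYA^\top=Y-W .
\label{eq:dual}
\end{equation}

\begin{lemma}\label{lem:id}
Suppose that the vectors, or matrices, $e,q,e_+,q_+$ satisfy
\begin{equation}
e_+=Ae-Wq_+,\qquad q=Qe+A^\top q_+ .
\label{eq:ham}
\end{equation}
Then, for every $S\succeq0$,
\begin{align}
e_++Yq_+&=L(e+Yq),\label{eq:fwd}\\
q-\Ric(S)e&=F(S)^\top(q_+-Se_+).\label{eq:bwd}
\end{align}
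\end{lemma}

\begin{proof}
By \eqref{eq:dual},
\[
L(e+Yq)=L(I+YQ)e+LYA^\top q_+=Ae+(Y-W)q_+,
\]
which is \eqref{eq:fwd}. For \eqref{eq:bwd}, multiply
$q_+-Se_+=(I+SW)q_+-SAe$ on the left by $F(S)^\top=A^\top(I+SW)^{-1}$.
\end{proof}

For $S\succeq0$, the matrices $(e,q,e_+,q_+)=(I,\Ric(S),F(S),SF(S))$ satisfy
\eqref{eq:ham}. Applying to them \eqref{eq:fwd}, and \eqref{eq:bwd} at $\Ps$,
gives
\begin{align}
(I+YS)F(S)&=L\,(I+Y\Ric(S)),\label{eq:conj}\\
\Ric(S)-\Ps&=A_c^\top(S-\Ps)F(S).\label{eq:diff}
\end{align}
Equation \eqref{eq:conj} is the change of variables on which the proof rests.
Taking $S=\Ps$ in it shows that $L$ is similar to $A_c$. Therefore
\begin{equation}
\|L^j\|+\|A_c^j\|\le C\rho^j,\qquad j\ge0 .
\label{eq:powers}
\end{equation}

\subsection{Finite-horizon Riccati recursion}

Set $P_N:=Q_f$ and $P_t:=\Ric(P_{t+1})$.

\begin{lemma}\label{lem:order}
Every $P_t$ lies in $\mathcal K:=\{S:0\preceq S\preceq\Ps\}$. In particular,
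$\lambda I-\Xi^\top P_t\Xi\succ0$.
\end{lemma}

\begin{proof}
Let $S\succeq0$ and $\Delta:=S-\Ps$. Since $(I+WS)A_c=A+W\Delta A_c$, we have
$F(S)=A_c-(I+WS)^{-1}W\Delta A_c$. Here $(I+WS)^{-1}W\succeq0$ by
\eqref{eq:psd}, so \eqref{eq:diff} yields
\[
\Ric(S)-\Ps\preceq A_c^\top\Delta A_c .
\]
Thus $\Ric$ maps $\mathcal K$ into itself. For $S=Q_f$,
Assumption~\ref{as:pen} gives $\Delta\preceq A_c^\top\Delta A_c$. Iterating,
$\Delta\preceq(A_c^j)^\top\Delta A_c^j\to0$, so $Q_f\in\mathcal K$.
\end{proof}

\subsection{Optimal policies}

\begin{proposition}\label{prop:bellman}
The value function has the form $V_t(x)=x^\top P_tx+2s_t^\top x+z_t$, with
$s_N=0$, and the Bellman recursion determines an optimal pair of policies.
Under this pair and given $x_t^*=x$, let $u$ be the control, let $\bar w$ and
$\bar x$ be the conditional means of $w_t$ and $x_{t+1}^*$, and put
$\bar p:=P_{t+1}\bar x+s_{t+1}$. Then
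\begin{gather}
u=-R^{-1}B^\top\bar p,\qquad \bar w=d+\lambda^{-1}\Xi^\top\bar p,
\label{eq:foc}\\
\bar x=Ax-W\bar p+\Xi d,\qquad P_tx+s_t=Qx+A^\top\bar p .
\label{eq:step}
\end{gather}
Moreover, $\bar x-F(P_{t+1})x$ does not depend on $x$, and the conditional
covariance of $x_{t+1}^*$ is $D(P_{t+1})$.
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

\section{Static reference and moment dynamics}
\label{sec:static}

\subsection{Static Hamiltonian saddle problem}

\begin{proposition}\label{prop:static}
System \eqref{eq:static} has exactly one solution. It is the unique saddle
point of
\[
m^\top Qm+2p^\top(A-I)m-p^\top Wp+2p^\top\Xi d .
\]
\end{proposition}

\begin{proof}
The function is convex in $m$ and concave in $p$, so its saddle points are its
critical points, that is, the solutions of \eqref{eq:static}. This linear
system is square. If $(m,p)$ solves it with $d=0$, then $(m,p,m,p)$ satisfies
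\eqref{eq:ham}. By Lemma~\ref{lem:id}, $m+Yp$ is fixed by $L$ and $p-\Ps m$ is
fixed by $A_c^\top$, so both vanish. Hence $(I+Y\Ps)m=0$, and $m=p=0$.
\end{proof}

\subsection{Finite-horizon mean and covariance equations}

Note that $p_t^*=P_tm_t^*+s_t$. Put $e_t:=m_t^*-m^e$ and $q_t:=p_t^*-p^e$. Take
expectations in \eqref{eq:foc}--\eqref{eq:step} and subtract
\eqref{eq:static}--\eqref{eq:static-uw}. This gives
\begin{gather}
e_{t+1}=Ae_t-Wq_{t+1},\qquad q_t=Qe_t+A^\top q_{t+1},\label{eq:err}\\
\begin{aligned}
\bar u_t^*-u^e&=-R^{-1}B^\top q_{t+1},\\
\bar w_t^*-\bar w^e&=\lambda^{-1}\Xi^\top q_{t+1},
\end{aligned}\label{eq:err-uw}
\end{gather}
with $e_0=m_0-m^e$ and $q_N=Q_fe_N+r^e$. The last sentence of
Proposition~\ref{prop:bellman} and the law of total covariance give
\begin{equation}
X_{t+1}^*=F(P_{t+1})X_t^*F(P_{t+1})^\top+D(P_{t+1}).
\label{eq:cov}
\end{equation}

\section{Mean and covariance turnpike estimates}
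\label{sec:turnpike}

\subsection{Closed formulas for the products}

For $0\le s\le t\le N$, let $\Phi(t,s):=F(P_t)\cdots F(P_{s+1})$, with
$\Phi(t,t)=I$. Put $T_t:=I+YP_t$. Since $T_t^{-1}=I-(I+YP_t)^{-1}YP_t$,
Lemma~\ref{lem:order} and \eqref{eq:psd} show that
\begin{equation}
\|T_t\|,\ \|T_t^{-1}\|\le1+\|Y\|\,\|\Ps\| .
\label{eq:T}
\end{equation}

\begin{lemma}\label{lem:closed}
For $0\le s\le t\le N$,
\begin{align*}
\Phi(t,s)&=T_t^{-1}L^{t-s}T_s,\\
P_t-\Ps&=(A_c^\top)^{N-t}(Q_f-\Ps)\Phi(N,t).
\end{align*}
Consequently,
\begin{equation}
\|\Phi(t,s)\|\le C\rho^{t-s},\qquad \|P_t-\Ps\|\le C\rho^{2(N-t)}.
\label{eq:bounds}
\end{equation}
\end{lemma}

\begin{proof}
At $S=P_{t+1}$, identity \eqref{eq:conj} reads $F(P_{t+1})=T_{t+1}^{-1}LT_t$,
so the product telescopes. The second formula is \eqref{eq:diff} iterated. The
bounds follow from \eqref{eq:powers} and \eqref{eq:T}.
\end{proof}

\subsection{Mean turnpike estimate}

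\begin{theorem}\label{thm:mean}
Under Assumptions~\ref{as:data}--\ref{as:pen}, for $N\ge1$ and $0\le t\le N$,
\begin{multline*}
\|m_t^*-m^e\|+\|p_t^*-p^e\|\\
\le C\big(\rho^t\|m_0-m^e\|+\rho^{N-t}\|r^e\|\big),
\end{multline*}
and, for $0\le t<N$,
\begin{multline*}
\|\bar u_t^*-u^e\|+\|\bar w_t^*-\bar w^e\|\\
\le C\big(\rho^t\|m_0-m^e\|+\rho^{N-t-1}\|r^e\|\big).
\end{multline*}
\end{theorem}

\begin{proof}
By \eqref{eq:err}, Lemma~\ref{lem:id} applies at every stage. Let
$r_t:=q_t-P_te_t$, so that $r_N=r^e$ and $e_t+Yq_t=T_te_t+Yr_t$. Iterating
\eqref{eq:bwd} with $S=P_{t+1}$, and iterating \eqref{eq:fwd}, we get
\begin{align*}
r_t&=\Phi(N,t)^\top r^e,\\
e_t&=T_t^{-1}\big[L^t(T_0e_0+Yr_0)-Yr_t\big].
\end{align*}
By \eqref{eq:bounds}, $\|r_t\|\le C\rho^{N-t}\|r^e\|$. Then \eqref{eq:powers}
and \eqref{eq:T} give
\[
\|e_t\|\le C\big(\rho^t\|e_0\|+\rho^{N+t}\|r^e\|+\rho^{N-t}\|r^e\|\big).
\]
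Since $q_t=P_te_t+r_t$ and $\|P_t\|\le\|\Ps\|$, the first estimate follows. The
second follows from the first at stage $t+1$ and \eqref{eq:err-uw}.
\end{proof}

\subsection{Covariance turnpike}

\begin{theorem}\label{thm:cov}
Under Assumptions~\ref{as:data}--\ref{as:pen}, for $N\ge1$ and $0\le t\le N$,
\[
\|X_t^*-X^e\|\le C\big(\rho^{2t}\|X_0-X^e\|+\rho^{2(N-t)}\big).
\]
\end{theorem}

\begin{proof}
Let $E(S):=F(S)X^eF(S)^\top+D(S)-X^e$. Subtracting $X^e$ from \eqref{eq:cov}
and iterating gives
\begin{multline*}
X_t^*-X^e=\Phi(t,0)(X_0-X^e)\Phi(t,0)^\top\\
+\sum_{s=1}^t\Phi(t,s)E(P_s)\Phi(t,s)^\top .
\end{multline*}
The matrices $I+WS$ and $\lambda I-\Xi^\top S\Xi$ are invertible on the compact
convex set $\mathcal K$. So $E$ is smooth near $\mathcal K$, and hence
Lipschitz on it. Also $E(\Ps)=0$ by \eqref{eq:Xe}. By \eqref{eq:bounds}, the
first term has norm at most $C\rho^{2t}\|X_0-X^e\|$, and the sum has norm at
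most
\[
C\sum_{s=1}^t\|P_s-\Ps\|\le C\sum_{s=1}^t\rho^{2(N-s)}\le C\rho^{2(N-t)}.
\qedhere
\]
\end{proof}

Adding the estimates of Theorems~\ref{thm:mean} and~\ref{thm:cov}, and using
$\rho<1$, proves \eqref{eq:main}.

\begin{remark}
In general, no $\rho<\operatorname{spr}(A_c)$ is possible in
Theorem~\ref{thm:mean}. If $Q_f=\Ps$ and $d=0$, then $r^e=0$ and
$m_t^*=A_c^tm_0$ for every $m_0$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Under Assumptions~\ref{as:data}--\ref{as:pen}, multiplication by $I+YP_t$ turns
the finite-horizon closed-loop matrix into the constant Schur matrix $L$. The
mean--covariance turnpike theorem then reduces to the decay of the powers of
$L$ and of the similar matrix $A_c$. The argument needs $W\succeq0$, both to
produce $Y\succeq0$ and to invert $I+WP_t$. It does not cover indefinite $W$.

\appendix[Proof of Proposition~\ref{prop:bellman}]

The form of $V_N$ is clear. Assume the form at stage $t+1$, and write
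$S:=P_{t+1}$ and
\[
g_i(x,u,w):=V_{t+1}(Ax+Bu+\Xi w)-\lambda\|w-\widehat w_t^{(i)}\|^2 .
\]

\emph{The adversary.} By Lemma~\ref{lem:order}, $g_i$ is a strictly concave
quadratic in $w$. Its maximizer $w^i$ is affine in $(x,u)$ and is determined by
\begin{equation}
w^i=\widehat w_t^{(i)}+\lambda^{-1}\Xi^\top\big[S(Ax+Bu+\Xi w^i)+s_{t+1}\big].
\label{eq:wi}
\end{equation}
For any law $\mu$ with finite second moment, integrating
$g_i(x,u,w)\le g_i(x,u,w^i)$ against an optimal coupling of $\mu$ and $\nu_t$
gives
\begin{multline*}
\int V_{t+1}(Ax+Bu+\Xi w)\,{\rm d}\mu(w)-\lambda W_2^2(\mu,\nu_t)\\
\le\frac1M\sum_{i=1}^Mg_i(x,u,w^i).
\end{multline*}
Equality holds for $\gamma_t^*(x,u):=\frac1M\sum_i\delta_{w^i}$, as one sees by
coupling $w^i$ with $\widehat w_t^{(i)}$.

\emph{The controller.} The Bellman recursion is therefore
$V_t(x)=\min_uh(x,u)$, where
\[
h(x,u):=x^\top Qx+u^\top Ru+\frac1M\sum_{i=1}^M\max_wg_i(x,u,w).
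\]
The function $h$ is quadratic. It is strongly convex in $u$, because $R\succ0$
and each $g_i$ is convex in $u$. Its minimizer $\pi_t^*(x)$ is thus unique and
affine, and $V_t$ is quadratic. Summing the one-step inequalities along a
trajectory verifies optimality: $\pi^*$ costs at most $V_t$ against every
admissible $\gamma$, and $\gamma^*$ forces at least $V_t$ against every
admissible $\pi$.

\emph{The moments.} Take $u=\pi_t^*(x)$, so that $\bar w=\frac1M\sum_iw^i$ and
$\bar x=Ax+Bu+\Xi\bar w$. Since $\nabla_wg_i=0$ at $w^i$, the chain rule gives
\[
0=\tfrac12\nabla_uh=Ru+B^\top\bar p,\qquad
\tfrac12\nabla V_t(x)=Qx+A^\top\bar p .
\]
The first equation and the average of \eqref{eq:wi} are \eqref{eq:foc}. They
imply $\bar x=Ax-W\bar p+\Xi d$, that is,
\[
(I+WS)\bar x=Ax+\Xi d-Ws_{t+1}.
\]
So $\bar x-F(S)x$ is constant, and the linear part of $\frac12\nabla V_t$ is
$Q+A^\top SF(S)=P_t$. This proves \eqref{eq:step} and closes the induction.
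Finally, subtracting from \eqref{eq:wi} its average gives
\[
w^i-\bar w=\lambda(\lambda I-\Xi^\top S\Xi)^{-1}(\widehat w_t^{(i)}-d).
\]
Given $x_t^*=x$, the next state is $\bar x+\Xi(w^i-\bar w)$ with $i$ uniform on
$\{1,\dots,M\}$. Its covariance is therefore $D(S)$.\hfill$\square$

\end{document}
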